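\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Safe}{\mathsf{S}}
\newcommand{\veps}{\varepsilon}

\begin{document}

\title{Infinite-Horizon Chance Constraints under Persistent Unbounded Noise: Exact Feasibility Conditions for Stabilizable Linear Systems with Polyhedral Safe Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
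\maketitle

\begin{abstract}
We determine when a stabilizable linear system can be kept in a convex polyhedron forever, with a prescribed probability and from some initial state, under i.i.d.\ additive noise that is unbounded toward every constraint. For unconstrained inputs and noise with a finite mean, this is possible if and only if the noise-free system has an exponential-polynomial trajectory, with real bases greater than one, along which all constraint slacks diverge. This condition does not involve the noise distribution, the risk level, or the constraint offsets, and deciding it is NP-complete. It also yields a critical growth rate $\rho^\star$: for square-integrable noise, a positive definite quadratic cost with discount factor $\gamma$ can be kept finite if and only if $\gamma(\rho^\star)^2<1$. We give a second exact condition for compact input sets with the origin in their interior, under zero-mean noise with full support and finite moments. Finally, for unconstrained inputs and Weibull-type tails, we describe the long-run behavior of every optimal policy, assuming cost controllability and an equilibrium direction that increases all slacks. In the Gaussian case, on almost every safe path, the Mahalanobis distance to the boundary divided by $\sqrt{2t\log(1/\gamma)}$ has lower limit one.
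\end{abstract}

\section{Introduction}
Many controlled systems operate without a planned end, and a single constraint violation may be unacceptable. A natural specification is then a joint chance constraint over an infinite horizon: the whole trajectory has to remain in a safe set with probability at least $1-\veps$. Before optimizing a controller under this specification, one needs to know whether any controller meets it.

Over a finite horizon, joint chance constraints have been treated by predictive control \cite{farina} and by dynamic programming \cite{ono,schmid}, often with Gaussian disturbances. Over an infinite horizon, the disturbances are usually taken to be bounded. There is a good reason for this. Under various regularity conditions, a positive probability of remaining forever in a \emph{compact} set requires an invariant subset \cite{tkachev,gao,wu}, and additive Gaussian noise leaves no compact set invariant.

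Cordiano, He, and De Schutter \cite{cordiano} recently studied discounted optimal control under an infinite-horizon joint chance constraint. They express feasibility as a bound on the series of first-violation probabilities, and they point out that the uncertainty need not have a bounded support. In their two examples, multiplicative noise and additive noise with decaying variance, the effect of the noise vanishes over time. The standard model of stochastic control, a linear system with persistent additive noise, is left open.

For that model the safe set has to be unbounded, as it is for one-sided limits on a distance, a reserve, or a storage level. Unboundedness is not sufficient, and stability does not decide the matter either. Section~\ref{sec:examples} gives a two-state plant whose safe set is a quadrant, and for which the specification can be met precisely when the plant is exponentially unstable.

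The closest results that we know come from two other areas. In insurance mathematics, Hipp \cite{hipp} maximizes discounted dividends under a bound on the ruin probability, which is a scalar problem of the type considered here. In program verification, nontermination of linear loops has been related to positive eigenvalues \cite{tiwari,braverman}, and sums of geometric sequences serve as nontermination witnesses \cite{leike}. Those problems contain no noise. Our witnesses have a similar form, and the main task is to show that they account for every nonlinear, randomized, history-dependent policy. To our knowledge, no exact and decidable feasibility condition was available for multivariable systems with persistent unbounded noise. We consider stabilizable linear systems with convex polyhedral safe sets, and our contributions are the following.

\subsubsection{Feasibility with unconstrained inputs}
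If the noise has a finite mean and is unbounded toward every constraint, then some initial state is feasible if and only if the noise-free system has an \emph{escape trajectory} (Theorem~\ref{thm:free}). This is an exponential polynomial with real bases greater than one along which all slacks diverge. The growth rates of escape trajectories determine exactly which discount factors allow a finite quadratic cost under square-integrable noise (Theorem~\ref{thm:cost}). Deciding whether an escape trajectory exists is NP-complete (Proposition~\ref{prop:np}).

\subsubsection{Feasibility with bounded inputs}
For a compact input set with the origin in its interior, and zero-mean noise with full support and finite moments, we give an exact condition in terms of the dominant unstable eigenvalues and the response to constant inputs (Theorem~\ref{thm:bounded}).

\subsubsection{Long-run behavior of optimal policies}
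For unconstrained inputs and Weibull-type tails, and under the additional conditions on the plant in Assumption~\ref{ass:opt}, we show that every optimal policy approaches a rescaled deterministic constrained linear-quadratic regulator on safe paths (Theorem~\ref{thm:opt}). With Gaussian noise, the state moves away from the boundary at the rate $\sqrt t$, with an explicit constant, although a margin of order $\sqrt{\log t}$ would be enough for safety.

Section~\ref{sec:problem} states the problem. Sections~\ref{sec:free} and~\ref{sec:bounded} treat feasibility with unconstrained and bounded inputs, and Section~\ref{sec:optimal} analyzes optimal policies. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusions} lists what remains open.

\section{Preliminaries and problem formulation}\label{sec:problem}

\subsection{Preliminaries and notation}
Vector inequalities are componentwise, $|\cdot|$ is the Euclidean norm, and $C$ is a constant that may change between lines. The forward shift is $(\sigma y)_t=y_{t+1}$, and the transform of a sequence $y$ is $Y(z)=\sum_{t\ge0}y_tz^{-t-1}$. If the Ces\`aro means of a nonnegative sequence are bounded, or tend to infinity, then $(z-1)Y(z)$ does the same as $z\downarrow1$.

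Let $\R(z)$ be the field of real rational functions. An element is \emph{positive at $\rho^+$} if it is positive on some interval $(\rho,\rho+\eta)$. Positivity at $\rho^-$ and at $\infty$ is defined in the same way. Each choice makes $\R(z)$ an ordered field. We use three facts about a subspace $\Vcal\subseteq\R(z)^k$. The first two hold over any ordered field.
\begin{itemize}
\item[(F1)] There are nonnegative $v\in\Vcal$ and $q\in\Vcal^\perp$ whose supports partition $\{1,\dots,k\}$ \cite{tucker}.
\item[(F2)] Every nonnegative element of $\Vcal$ is a sum of nonnegative elements that have minimal support among the nonzero elements of $\Vcal$ \cite{rockafellar}.
\item[(F3)] Let $\Vcal(\rho)\subseteq\R^k$ be the set of values at $\rho$ of the elements of $\Vcal$ that have no pole there. Then $\Vcal(\rho)$ and $\Vcal^\perp(\rho)$ are orthogonal complements.
\end{itemize}
To see (F3), multiply a basis matrix of $\Vcal$ by the inverse of a maximal square submatrix whose determinant has the least order at $\rho$. By Cramer's rule, the result has no pole at $\rho$, and it contains an identity block. Hence $\dim\Vcal(\rho)\ge\dim\Vcal$. The same holds for $\Vcal^\perp$, and the two value spaces are orthogonal.

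\subsection{Problem statement}
We consider the system and the safe set
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+d_t,\qquad \Xcal=\{x\in\R^n: Hx\ge h\},
\end{equation}
where $u_t\in\Ucal\subseteq\R^m$ and $H$ has rows $H_1,\dots,H_p$, with $p\ge1$. The vector of \emph{slacks} is $y_t=Hx_t-h$.

Let $\Gamma$ be the set of randomized history-dependent policies, and let $\Gcal_t$ be the information in $(x_0,u_0,\dots,x_t,u_t)$. Any process that satisfies \eqref{eq:sys}, with $d_t$ independent of $\Gcal_t$, has the law generated by some policy in $\Gamma$. We write $\Safe=\{x_t\in\Xcal\ \forall t\ge0\}$ for the safe event. For $\gamma,\veps\in(0,1)$, the linear-quadratic version of the problem in \cite{cordiano} is
\begin{equation}\label{eq:ocp}
\inf_{\pi\in\Gamma}\ \E^\pi\Big[\sum_{t=0}^\infty\gamma^t\ell(x_t,u_t)\Big]\qquad\text{s.t.}\quad \P^\pi(\Safe)\ge1-\veps,
\end{equation}
where $\ell(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$. We denote by $\Xcal_{\rm feas}(\veps)$ the set of initial states from which some policy satisfies the chance constraint, whatever its cost. In \cite{cordiano}, this set is assumed to be nonempty.

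\begin{assumption}\label{ass:main}
The pair $(A,B)$ is stabilizable. The disturbances are i.i.d.\ with $\E|d_t|<\infty$, and $\P(H_id_t<-r)>0$ for every $i$ and every $r>0$.
\end{assumption}

Assumption~\ref{ass:main} is in force throughout. Its condition on the noise holds for every Gaussian distribution with a positive definite covariance, provided that $H$ has no zero row.

\section{Feasibility with unconstrained inputs}\label{sec:free}
In this section, $\Ucal=\R^m$. An arbitrary policy may produce inputs with no finite moment, so we work with a single safe sample path and extract a structured noise-free trajectory from it.

\subsection{Escape trajectories and regular paths}
A \emph{noise-free trajectory} is a sequence $(\bar x_t,\bar u_t)$ with $\bar x_{t+1}=A\bar x_t+B\bar u_t$. A \emph{mode} with base $\rho$ is a noise-free trajectory that equals $\rho^t$ times a vector polynomial in $t$.

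\begin{definition}
An \emph{escape trajectory for} $\Ical\subseteq\{1,\dots,p\}$ is a finite sum of modes with real bases greater than one such that $H_i\bar x_t\to+\infty$ for all $i\in\Ical$. We omit $\Ical$ when it contains all rows. The \emph{escape rate} $\rho^\star$ is the infimum of the largest base over all escape trajectories.
\end{definition}

The simplest escape trajectory is $\rho^t(\bar x,\bar u)$, where
\begin{equation}\label{eq:eig}
A\bar x+B\bar u=\rho\bar x,\qquad H\bar x>0,\qquad\rho>1.
\end{equation}
Section~\ref{sec:examples} shows that several bases and polynomial factors are needed in general.

We call a path of \eqref{eq:sys} \emph{regular} if
\[
y_t\ge0\ \ \forall t,\qquad \sum_{t<T}|d_t|=O(T),\qquad \frac1T\sum_{t<T}y_{i,t}\to\infty\ \ \forall i.
\]

\begin{lemma}\label{lem:regular}
For any input set, initial state, and policy, almost every path in $\Safe$ is regular.
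\end{lemma}
\begin{proof}
The bound on the disturbances is the strong law of large numbers. Write $y_{i,t+1}=m_t+H_id_t$, where $m_t=H_i(Ax_t+Bu_t)-h_i$. If $m_t\le M$, then $\P(y_{i,t+1}<0\mid\Gcal_t)\ge\P(H_id_t<-M)>0$. By the conditional Borel--Cantelli lemma \cite{durrett}, almost every path with $m_t\le M$ infinitely often is unsafe. Hence $m_t\to\infty$ almost surely on $\Safe$, and the Ces\`aro means of $y_i$ diverge.
\end{proof}

\subsection{Relations between the slacks}
Let $G(z)=H(zI-A)^{-1}B$. For a set of rows $\Ical$, let $\Rcal_\Ical\subseteq\R(z)^\Ical$ be the column space of $G_\Ical(z)$. Elements of $\Rcal_\Ical$ produce modes, whereas elements of $\Rcal_\Ical^\perp$ produce identities that no input can affect.

\begin{lemma}\label{lem:alg}
Let $\Ical$ be a set of rows.
\begin{itemize}
\item[(a)] For $v\in\Rcal_\Ical$ and $\rho\ge1$, there is a mode with base $\rho$ such that $H_\Ical\bar x_t=\operatorname{Res}_{z=\rho}z^tv(z)$. If the pole of $v$ at $\rho$ has order at most $k$, then the mode can be chosen with degree less than $k+n$.
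\item[(b)] For every polynomial vector $q\in\Rcal_\Ical^\perp$, there is a polynomial $a$, positive on $[1,\infty)$, such that on every regular path
\begin{equation}\label{eq:rel}
\sum_{i\in\Ical}(aq_i)(\sigma)\,y_{i,t}=e_t,\qquad\text{with}\quad\sum_{t<T}|e_t|=O(T).
\end{equation}
\item[(c)] Let $\omega$ be $\rho^+$ with $\rho\ge1$, $\rho^-$ with $\rho>1$, or $\infty$. There is a partition $\Ical=\Fcal\cup\Tcal$, called the \emph{splitting at $\omega$}, with two properties. For every $\mu$ close enough to $\omega$, some mode with base $\mu$ and degree at most $n$ has $H_\Fcal\bar x_t\to+\infty$ and $H_\Tcal\bar x_t\equiv0$. Moreover, $\Rcal_\Tcal^\perp$ contains a vector $q$ of polynomials of degree at most $n$ that are all positive at $\omega$.
\end{itemize}
\end{lemma}
\begin{proof}
Every minor of the pencil
\[
P_\Ical(z)=\begin{bmatrix}zI-A&-B\\H_\Ical&0\end{bmatrix}
\]
is a polynomial of degree at most $n$.

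(a) The system $P_\Ical\,(X,W)=(0,v)$ is solvable over $\R(z)$. Cramer's rule gives a solution whose pole at $\rho$ has order at most $k+n$. Set $(\bar x_t,\bar u_t)=\operatorname{Res}_{z=\rho}z^t(X(z),W(z))$. Since $(zI-A)X=BW$, this is the required mode.

(b) Let $r^\top=q^\top H_\Ical(zI-A)^{-1}$. Then $r^\top[\,zI-A\ \ B\,]=[\,q^\top H_\Ical\ \ 0\,]$ is polynomial. By the Hautus test, $[\,zI-A\ \ B\,]$ has full row rank for $|z|\ge1$, so all poles of $r$ lie in the open unit disc. Let $a$ be the monic least common denominator of $r$. Then
\[
(aq)(\sigma)^\top H_\Ical x_t=(ar)(\sigma)^\top(Bu_t+d_t)=(ar)(\sigma)^\top d_t .
\]
Subtracting the constant $(aq)(1)^\top h_\Ical$ gives \eqref{eq:rel}.

(c) Apply (F1) to $\Rcal_\Ical$, ordered at $\omega$, and let $\Fcal$ and $\Tcal$ be the supports of $v$ and $q$. Part (a), applied to $v(z)/(z-\mu)$, gives a mode with $H_\Ical\bar x_t=\mu^tv(\mu)$. By (F2), $q$ is a sum of nonnegative vectors with minimal supports. For such a support $\Ical'$, the left kernel of $P_{\Ical'}$ is isomorphic to $\Rcal_{\Ical'}^\perp$ and has dimension one, so it is spanned by a vector of signed minors. Each summand can therefore be rescaled by a positive factor to be polynomial of degree at most $n$.
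\end{proof}

Testing the signs of a polynomial module at individual real points is also the idea behind the positivity theorem of Einsiedler, Mouat, and Tuncel \cite{emt}. Here we also need to control the order in which the points are used.

\subsection{From a regular path to an escape trajectory}
Fix a regular path, and define the growth rate of a set of rows by
\[
g(\Ical)=\limsup_{t\to\infty}\,\max_{i\in\Ical}\,y_{i,t}^{1/t}\in[1,\infty],\qquad g(\emptyset)=1.
\]
For $z>g(\Ical)$, transforming \eqref{eq:rel} gives
\begin{equation}\label{eq:transform}
a(z)\,q(z)^\top Y_\Ical(z)=E(z)+\text{a polynomial},
\end{equation}
where $E$ is continuous on $(1,\infty)$ and $(z-1)E(z)$ is bounded as $z\downarrow1$. The next lemma turns decay at an unspecified rate into exponential decay.

\begin{lemma}\label{lem:decay}
Let $\rho>1$, and let $\Fcal\cup\Tcal$ be a splitting at $\rho^-$. If $\rho^{-t}y_{i,t}\to0$ for all $i\in\Tcal$, then $g(\Tcal)<\rho$.
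\end{lemma}
\begin{proof}
Assume that $\Tcal\ne\emptyset$, and take $q$ and $a$ from Lemma~\ref{lem:alg}. Write $(aq_i)(\rho z)=(1-z)^{m_i}c_i(z)$, where $c_i(1)>0$. Let $f_i(t)=\rho^{-t}y_{i,t}$ and $\nabla=1-\sigma$, and let $(\mathsf Tf)(t)=\sum_{k\ge t}f(k)$ be the tail sum. Define
\[
f_i^{(j)}=\nabla^{m_i-j}f_i\quad\text{for }j\le m_i,\qquad f_i^{(j)}=\mathsf T^{\,j-m_i}f_i\quad\text{for }j>m_i .
\]
We claim that, for every $j\ge0$, these sequences are well defined and tend to zero, and that
\begin{equation}\label{eq:small}
\sum_{i\in\Tcal}c_i(\sigma)f_i^{(j)}\quad\text{decays exponentially.}
\end{equation}
For $j=0$, this follows from \eqref{eq:rel}. Suppose that it holds for $j$, and write $c_i(\sigma)=c_i(1)+\tilde c_i(\sigma)\nabla$. The sequences $\tilde c_i(\sigma)\nabla f_i^{(j)}$ have bounded partial sums, because they telescope. If $m_i>j$, then $f_i^{(j)}=\nabla f_i^{(j+1)}$ also telescopes, and its tail sum is $f_i^{(j+1)}$. If $m_i\le j$, then $f_i^{(j)}\ge0$. Summing \eqref{eq:small} over time shows that each of these nonnegative sequences is summable. We can thus apply $\mathsf T$ to \eqref{eq:small}, which proves the claim for $j+1$.

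Now take $j>\max_im_i$. All $f_i^{(j)}$ are nonnegative and nonincreasing, and $f_i\le f_i^{(j)}$. Let $Z=\sum_if_i^{(j)}$, and let $N\ge1$ exceed the degrees of all $\tilde c_i$. By \eqref{eq:small}, there are $C>1$ and an exponentially decaying sequence $\eta_t$ such that
\[
Z(t)\le C\big(Z(t)-Z(t+N)\big)+\eta_t .
\]
Hence $Z(t+N)\le(1-1/C)Z(t)+\eta_t/C$, so $Z$ and all $f_i$ decay exponentially.
\end{proof}

We can now prove the key step.

\begin{proposition}\label{prop:descent}
Consider a regular path and a set of rows $\Ical$.
\begin{itemize}
\item[(a)] If $g(\Ical)<\beta<\infty$, there is an escape trajectory for $\Ical$ with all bases below $\beta$.
\item[(b)] If $\rho>1$ and $\rho^{-t}y_{i,t}\to0$ for all $i\in\Ical$, there is one with all bases below $\rho$.
\item[(c)] There is an escape trajectory for $\Ical$, even if $g(\Ical)=\infty$.
\end{itemize}
In each case, at most $|\Ical|$ modes of degree less than $2n$ suffice.
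\end{proposition}
\begin{proof}
We repeatedly use the following rule. Suppose that a mode with base $\mu>1$ has $H_\Fcal\bar x_t\to+\infty$ and $H_\Tcal\bar x_t\equiv0$. Adding an escape trajectory for $\Tcal$ with bases below $\mu$ then gives one for $\Fcal\cup\Tcal$. The mode is omitted if $\Fcal=\emptyset$, so each mode that we use accounts for at least one row.

First, (b) follows once (a) is known for the subsets $\Tcal\subseteq\Ical$ with $g(\Tcal)<\rho$. Indeed, split $\Ical$ at $\rho^-$. Lemma~\ref{lem:decay} gives $g(\Tcal)<\rho$, and the rule applies with $\mu\in(g(\Tcal),\rho)$ close to $\rho$.

We prove (a) by induction on $|\Ical|$, the empty set being trivial. Let $\rho=g(\Ical)$, and split $\Ical$ at $\rho^+$. If $\Fcal\ne\emptyset$, take $\mu\in(\rho,\beta)$ close to $\rho$, and use the induction hypothesis for $\Tcal$ and the rule. We may therefore assume that $\Tcal=\Ical$. Then $\Rcal_\Ical^\perp$ contains a vector $q$ of polynomials of degree at most $n$, all positive at $\rho^+$.

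In this case $\rho>1$. Otherwise, divide $q$ by a power of $z-1$ so that $q(1)\neq0$. By regularity, $(z-1)Y_i(z)\to\infty$ as $z\downarrow1$ for every $i$. Hence $(z-1)q(z)^\top Y_\Ical(z)\to\infty$, which contradicts \eqref{eq:transform}.

Call $v\in\Rcal_\Ical$ \emph{admissible} if every component with a pole at $\rho$ is positive at $\rho^+$. In the identity $\sum_iq_iv_i=0$, the terms for which $v_i$ has a pole are then positive at $\rho^+$, and the others are bounded near $\rho$. All terms are thus bounded, so the pole orders are at most $n$. A sum of admissible vectors is admissible, and its poles do not cancel. Consequently, some admissible $v^\star$ attains the largest possible pole order $k_i\in\{0,\dots,n\}$ in every component at once. Let $D(z)=\operatorname{diag}((z-\rho)^{k_i})$. We claim that
\begin{equation}\label{eq:bounded}
D(z)Y_\Ical(z)\ \text{ is bounded as } z\downarrow\rho .
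\end{equation}

Suppose not. Along some sequence $z\downarrow\rho$, the norm of $DY_\Ical$ tends to infinity and its direction tends to a unit vector $c\ge0$. Let $\Vcal=D\Rcal_\Ical$, and let $\tilde q\in\Vcal^\perp$ have no pole at $\rho$. Then $D\tilde q\in\Rcal_\Ical^\perp$ has no pole at $\rho$ either. After clearing denominators, \eqref{eq:transform} shows that $\tilde q^\top DY_\Ical$ is bounded as $z\downarrow\rho$. Hence $\tilde q(\rho)^\top c=0$. By (F3), $c\in\Vcal(\rho)$, that is, some $v\in\Rcal_\Ical$ satisfies $D(z)v(z)\to c$. Consider
\[
\frac{v(z)}{z-\rho}+Mv^\star(z)
\]
for large $M$. If $c_i>0$, its $i$th component has a pole of order $k_i+1$ and is positive at $\rho^+$. If $c_i=0$ and $k_i\ge1$, the term $Mv_i^\star$ makes it positive at $\rho^+$. If $c_i=k_i=0$, it has no pole. This vector is admissible and contradicts the maximality of the orders $k_i$, which proves \eqref{eq:bounded}.

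Let $\Ical'=\{i\in\Ical:k_i=0\}$. Lemma~\ref{lem:alg}(a), applied to $v^\star$, gives a mode with base $\rho$ and degree less than $2n$ whose outputs $H_i\bar x_t$ diverge on $\Ical\setminus\Ical'$ and vanish on $\Ical'$. For $i\in\Ical'$, \eqref{eq:bounded} and monotone convergence give $\sum_t\rho^{-t}y_{i,t}<\infty$. Every set $\Tcal\subseteq\Ical'$ with $g(\Tcal)<\rho$ is a proper subset of $\Ical$, so the induction hypothesis makes (b) available for $\Ical'$. The rule now completes the proof of (a).

For (c), split $\Ical$ at $\infty$. For $i\in\Tcal$, the polynomial $aq_i$ has a positive leading coefficient; let $n_i$ be its degree. With $Z(t)=\sum_{i\in\Tcal}\sum_{k\le t+n_i}y_{i,k}$, identity \eqref{eq:rel} gives $Z(t)-Z(t-1)\le C(Z(t-1)+|e_t|)$. Hence $g(\Tcal)<\infty$, and we conclude by (a) and the rule, with $\mu$ large.
\end{proof}

\subsection{Feasibility and finiteness of the cost}

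\begin{theorem}\label{thm:free}
Let Assumption~\ref{ass:main} hold and let $\Ucal=\R^m$. The following statements are equivalent:
\begin{itemize}
\item[(i)] $\P^\pi(\Safe)>0$ for some initial state and some $\pi\in\Gamma$;
\item[(ii)] $\Xcal_{\rm feas}(\veps)\ne\emptyset$ for every $\veps\in(0,1)$;
\item[(iii)] an escape trajectory exists.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (ii) implies (i). Lemma~\ref{lem:regular} and Proposition~\ref{prop:descent}(c) show that (i) implies (iii).

Let $(\bar x_t,\bar u_t)$ be an escape trajectory. There is $\mu>1$ such that $H_i\bar x_t-h_i\ge\mu^t$ for all $i$ and all large $t$. Choose $K$ such that $A+BK$ is Schur stable, and set
\begin{equation}\label{eq:track}
x_0=\bar x_\tau,\qquad u_t=\bar u_{t+\tau}+K(x_t-\bar x_{t+\tau}).
\end{equation}
The error $\tilde x_t=x_t-\bar x_{t+\tau}$ satisfies $\tilde x_{t+1}=(A+BK)\tilde x_t+d_t$ and $\tilde x_0=0$. It does not depend on $\tau$, and it is $O(t)$ almost surely. Thus $M=\sup_t\mu^{-t}|H\tilde x_t|$ is almost surely finite. For large $\tau$, we obtain $\P(\Safe)\ge\P(M\le\mu^\tau)$, which tends to one.
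\end{proof}

Note that (iii) depends only on $(A,B,H)$. Reducing the noise variance or moving the constraints outward therefore never turns an empty feasible set into a nonempty one. Note also that, as far as the existence of a feasible initial state is concerned, no policy does better than the affine policies \eqref{eq:track}.

\begin{theorem}\label{thm:cost}
Suppose that the equivalent statements of Theorem~\ref{thm:free} hold. Under every policy,
\begin{equation}\label{eq:growth}
\limsup_{t\to\infty}\,(\rho^\star)^{-t}|x_t|>0\qquad\text{almost surely on }\Safe .
\end{equation}
If $\E|d_t|^2<\infty$, then, for each $\veps\in(0,1)$, problem \eqref{eq:ocp} has a finite value at some initial state if and only if $\gamma(\rho^\star)^2<1$.
\end{theorem}
\begin{proof}
If $\rho^\star=1$, then \eqref{eq:growth} follows from Lemma~\ref{lem:regular}. If $\rho^\star>1$, a regular path that violates \eqref{eq:growth} gives an escape trajectory with all bases below $\rho^\star$, by Proposition~\ref{prop:descent}(b). This is impossible.

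A finite cost implies $\gamma^{t/2}x_t\to0$ almost surely. If $\gamma(\rho^\star)^2\ge1$, then \eqref{eq:growth} forces $\P(\Safe)=0$. If $\gamma(\rho^\star)^2<1$, use \eqref{eq:track} with an escape trajectory whose bases are below $\gamma^{-1/2}$. The cost is finite because $\sup_t\E|\tilde x_t|^2<\infty$.
\end{proof}

\subsection{Computational complexity}
For fixed $\rho$, condition \eqref{eq:eig} is a linear program. The search over the bases is what makes the general condition hard. The reduction below uses a device from \cite{pardalos,matsui} that enforces binary values with a single square.

\begin{proposition}\label{prop:np}
For rational $(A,B,H)$ with $(A,B)$ stabilizable, deciding whether an escape trajectory exists is NP-complete. If one exists, $\rho^\star$ is an algebraic number that can be computed from the data.
\end{proposition}
\begin{proof}
After a time shift, an escape trajectory is a regular path with $d_t=0$. By Proposition~\ref{prop:descent}(a), restricting to at most $p$ modes of degree less than $2n$ changes neither existence nor $\rho^\star$.

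Guess, for each row, the mode and the degree of its dominant term. The conditions on the $j$th mode then form a system of linear equations and inequalities with coefficients affine in its base $\rho_j$. These systems are coupled only through $\rho_1>\rho_2>\dots>1$. Solvability of each system depends only on the signs of the minors of its augmented matrix. These minors, together with $\rho-1$, are polynomials of polynomial degree and bit size. By root separation, each $\rho_j$ can be taken to be a root of one of them or a rational number of polynomial size. A guessed basic solution is verified by computing signs of minors at $\rho_j$, which takes polynomial time \cite{basu}. This proves membership in NP. It also shows that $\rho^\star$ is one of these roots and can be found by enumeration.

For hardness, let the positive integers $w_1,\dots,w_N$ be an instance of \textsc{Partition}. Set $c_j=10^j$ and $\delta=(24\sum_jc_j\sum_jw_j)^{-1}$. Consider the following inequalities in $v=(v_0,(a_j)_j,(s_{ij})_{i<j})$:
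\begin{gather*}
0\le a_j\le v_0,\qquad 0\le s_{ij}\le v_0,\qquad s_{ij}\ge a_i+a_j-v_0,\\
\Big|\sum_jw_j(2a_j-v_0)\Big|\le\frac{v_0}2,\qquad\Big|(\rho-2)v_0-\sum_jc_ja_j\Big|\le\delta v_0,\\
\sum_jc_j^2a_j+2\sum_{i<j}c_ic_js_{ij}\le\big((\rho-2)^2+\delta\big)v_0 .
\end{gather*}
Write them as $(M_0+\rho M_1+\rho^2M_2)v\ge0$. Take the controllable system with state $(\xi_t,\xi_{t+1},\xi_{t+2})$, input $\xi_{t+3}$, and $H=[M_0\ M_1\ M_2]$.

If a binary vector $a$ solves \textsc{Partition}, let $v_0=1$, $s_{ij}=a_ia_j$, and $\rho=2+\sum_jc_ja_j$. The last two lines hold strictly. A small move toward $a_j=s_{ij}=1/2$ makes the first line strict as well, which gives \eqref{eq:eig}.

Conversely, the dominant term of $\xi_t$ in an escape trajectory gives a nonzero solution $v$ for some $\rho$. Then $v_0>0$, and we normalize $v_0=1$. With $\theta_j=\min(a_j,1-a_j)$, we have $a_j-a_j^2\ge\theta_j/2$ and $a_ia_j-s_{ij}\le\theta_j$. Since $\sum_{i<j}c_i\le c_j/9$,
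\[
\sum_j\theta_j\le\sum_jc_j^2a_j+2\sum_{i<j}c_ic_js_{ij}-\Big(\sum_jc_ja_j\Big)^2\le3\delta\sum_jc_j .
\]
Rounding $a$ thus changes $\sum_jw_j(2a_j-1)$ by at most $1/4$. The result is an integer of magnitude at most $3/4$, so it is zero.
\end{proof}

\section{Feasibility with bounded inputs}\label{sec:bounded}
A bounded input cannot hold back an unstable eigenvalue against unbounded noise, so the condition takes a different form.

\begin{assumption}\label{ass:bounded}
The set $\Ucal$ is compact and contains the origin in its interior. The noise has zero mean, support $\R^n$, and finite moments of all orders.
\end{assumption}

Let $\Pi$ be the spectral projection of $A$ associated with the eigenvalues of modulus greater than one. Let $\Ical_{\rm u}=\{i:H_i\Pi\ne0\}$, and let $\Ical_{\rm c}$ contain the other rows. For $i\in\Ical_{\rm u}$, expand
\[
H_iA^t\Pi=\sum_{\mu,k}t^k\mu^t\,c_{i,\mu,k},
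\]
where $\mu$ runs over these eigenvalues and the $c_{i,\mu,k}$ are row vectors. Let $(\rho_i,k_i)$ be the lexicographically largest pair $(|\mu|,k)$ with $c_{i,\mu,k}\ne0$. Define the real row vector $\hat H_i=c_{i,\rho_i,k_i}$, which is zero if the expansion has no term $t^{k_i}\rho_i^t$.

We first show that small inputs suffice to handle the other eigenvalues. Related stabilization results are given in \cite{yang} without noise and in \cite{ramponi} for Lyapunov-stable $A$. We allow Jordan blocks, but we only need sublinear growth.

\begin{lemma}\label{lem:reject}
Under Assumptions~\ref{ass:main} and~\ref{ass:bounded}, for every $\eta>0$ there is a causal input $\tilde u_t$ with the following property. With probability at least $1-\eta$, we have $\sup_t|\tilde u_t|\le\eta$, and the solution of $\tilde x_{t+1}=A\tilde x_t+B\tilde u_t+d_t$, $\tilde x_0=0$, satisfies $(I-\Pi)\tilde x_t=o(t)$.
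\end{lemma}
\begin{proof}
Let $(A_0,B_0)$ be the part of the system with eigenvalues on the unit circle. It is controllable, so there are matrices $K_0,\dots,K_{n-1}$ with $\sum_jA_0^{-j-1}B_0K_j=-I$. For an integer $T\ge1$, define
\[
F(w)=\sum_kf_kw^k=1-\prod_\mu\Big(1-\frac1T\sum_{k=1}^T(\mu w)^k\Big),
\]
where $\mu$ runs over the eigenvalues of $A_0$ with multiplicity. The coefficients are real and satisfy $|f_k|\le2^n/T$. By the Cayley--Hamilton theorem, $F(A_0^{-1})=I$. The convolution of $(f_k)$ with $(K_j\xi)$ therefore steers a state $\xi$ of this subsystem to zero within $2nT$ steps. Its inputs are at most $C|\xi|/T$, and its states are at most $CT^{n-1}|\xi|$.

Apply this rule to the corresponding component of each $d_s$, starting at time $s+1$, with $T=T_s=\lceil(s+s_0)^{1/(2n)}\rceil$. Let $\tilde u_t$ be the sum of the resulting inputs. At time $t$, at most $2nT_t$ terms are active, and each has $T_s\ge T_t/C$. They are independent with zero mean, so the Marcinkiewicz--Zygmund inequality gives $\E|\tilde u_t|^{8n}\le CT_t^{-4n}\le C(t+s_0)^{-2}$, with $C$ independent of $s_0$. For large $s_0$, Markov's inequality and a union bound yield $\P(\sup_t|\tilde u_t|>\eta)\le\eta$.

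Almost surely, $\max_{s\le t}|d_s|=o(t^{1/4})$. The state of the subsystem is at most $CT_t^n\max_{s\le t}|d_s|=o(t)$. The stable part of $\tilde x_t$ is also $o(t)$ when the inputs are bounded.
\end{proof}

\begin{theorem}\label{thm:bounded}
Under Assumptions~\ref{ass:main} and~\ref{ass:bounded}, statements (i) and (ii) of Theorem~\ref{thm:free} are equivalent, and they hold if and only if both of the following conditions hold:
\begin{itemize}
\item[(U)] some $\xi\in\R^n$ satisfies $\hat H_i\xi>0$ for all $i\in\Ical_{\rm u}$;
\item[(C)] some noise-free trajectory, polynomial in $t$ and with a constant input in $\R^m$, satisfies $H_i\bar x_t\to+\infty$ for all $i\in\Ical_{\rm c}$.
\end{itemize}
\end{theorem}
\begin{proof}
Negative powers of $A$ are taken on the range of $\Pi$. For bounded inputs, almost surely,
\begin{equation}\label{eq:xi}
\Pi x_t=A^t\xi+O(t),\qquad \xi=\Pi x_0+\sum_{k\ge0}A^{-k-1}\Pi(Bu_k+d_k),
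\end{equation}
and $(I-\Pi)x_t$ grows at most polynomially.

\emph{(i) implies (U).} We first show that $\P(f\xi=0)=0$ for every real row vector $f$ with $f\Pi\neq0$. Let $f_t=fA^{-t-1}\Pi$. There is $\theta<1$ with $|f_{t+j}|\le C\theta^j|f_t|$. Hence $f\xi/|f_t|$ is the sum of a $\Gcal_t$-measurable term, the term $f_td_t/|f_t|$, and a remainder bounded by $C\sum_{j\ge1}\theta^j(1+|d_{t+j}|)$. This bound is independent of $(\Gcal_t,d_t)$, and it is at most some constant $M$ with probability at least $1/2$. By full support and compactness of the unit sphere, there is $\delta>0$ such that $\P(wd_t>M)\ge\delta$ for all unit row vectors $w$. Thus $\P(f\xi=0\mid\Gcal_t)\le1-\delta/2$ for every $t$, and L\'evy's zero-one law \cite{durrett} proves the claim.

We can therefore choose a safe path on which $c_{i,\mu,k}\xi\ne0$ for all nonzero $c_{i,\mu,k}$. For $i\in\Ical_{\rm u}$,
\[
\frac{y_{i,t}}{t^{k_i}\rho_i^t}=\psi_t+o(1),\qquad \psi_t=\sum_{|\mu|=\rho_i}\Big(\frac\mu{\rho_i}\Big)^tc_{i,\mu,k_i}\xi .
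\]
The sequence $\psi_t$ is bounded and has a nonnegative lower limit. The Ces\`aro mean of $\psi_t^2$ is $\sum_{|\mu|=\rho_i}|c_{i,\mu,k_i}\xi|^2>0$. The Ces\`aro mean of $\psi_t$, which is $\hat H_i\xi$, is then positive.

\emph{(i) implies (C).} Assume that $\Ical_{\rm c}\ne\emptyset$, and take a regular path. Let $U$ and $D$ be the transforms of $u_t$ and $d_t$. For $i\in\Ical_{\rm c}$ and $z>1$ close to one, the transform of $H_ix_t$ is $H_i(zI-A)^{-1}(x_0+BU(z)+D(z))$. Both $(z-1)U(z)$ and $(z-1)(x_0+D(z))$ are bounded as $z\downarrow1$. By the Hautus test at $z=1$, the second vector equals $(zI-A)x'+Bu'$ with $x'$ and $u'$ bounded. Regularity thus gives bounded vectors $w(z)$ such that $G_i(z)w(z)\to+\infty$ for all $i\in\Ical_{\rm c}$.

Consequently, the value of the linear program $\max_{\|w\|_\infty\le1}\min_{i\in\Ical_{\rm c}}G_i(z)w$ tends to infinity as $z\downarrow1$. For $z$ close to one, it has an optimal solution $w^\star(z)$ that is rational in $z$. Then $w^\star$ has no pole at $1$, whereas each $G_iw^\star$ has a pole there and is positive at $1^+$. The residue at $1$ of
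\[
\frac{z^t}{z-1}\big((zI-A)^{-1}Bw^\star(z),\ w^\star(z)\big)
\]
is the trajectory required in (C), with input $w^\star(1)$.

\emph{(U) and (C) imply (ii).} Scale the trajectory in (C) so that its input $\bar u$ is interior to $\Ucal$. Apply Lemma~\ref{lem:reject} with $\eta\le\veps/2$ so small that the ball of radius $\eta$ around $\bar u$ lies in $\Ucal$. Project the vector $\xi$ in (U) onto the generalized eigenspaces of the real eigenvalues greater than one. This does not change $\hat H_i\xi$, and it gives $H_iA^t\xi\sim(\hat H_i\xi)t^{k_i}\rho_i^t$ on $\Ical_{\rm u}$ and $H_iA^t\xi=0$ on $\Ical_{\rm c}$. Use the input $\bar u+\tilde u_t$ as long as it belongs to $\Ucal$, and choose $x_0$ so that
\[
x_t=\bar x_{t+\tau}+MA^{t+\tau}\xi+\tilde x_t .
\]
Consider the event of Lemma~\ref{lem:reject}. For $i\in\Ical_{\rm c}$, the term $H_i\bar x_{t+\tau}$ grows at least linearly and $H_i\tilde x_t=o(t)$. For $i\in\Ical_{\rm u}$, \eqref{eq:xi} gives $H_i\tilde x_t=O(t^{k_i}\rho_i^t)$. Since $\tilde x$ does not depend on $\tau$ or $M$, taking first $\tau$ and then $M$ large gives $\P(\Safe)\ge1-\veps$.
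\end{proof}

The trajectory in (C) has degree at most $n$. For rational data, both conditions thus reduce to finitely many linear programs with algebraic coefficients, and they are decidable. Note that they do not depend on the size of $\Ucal$.

\section{Long-run behavior of optimal policies}\label{sec:optimal}
We return to $\Ucal=\R^m$. As observed in \cite{cordiano}, the cost in \eqref{eq:ocp} is discounted and the risk is not. A multiplier $\lambda$ on the risk therefore acts at time $t$ like the multiplier $\lambda\gamma^{-t}$. Scaling laws for static programs with vanishing risk have been studied in \cite{choi}. Here a scaling law appears along a single closed-loop path, at a fixed risk level.

\subsection{Limit problem}

\begin{assumption}\label{ass:opt}
The following conditions hold.
\begin{itemize}
\item[(a)] The noise has finite moments of all orders, and there are $\alpha>0$ and $b\in\R^p$, $b>0$, such that $-\log\P(H_id_t<-r)\sim(r/b_i)^\alpha$ as $r\to\infty$, for every $i$.
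\item[(b)] There is an equilibrium $x^{\rm e}=Ax^{\rm e}+Bu^{\rm e}$ with $Hx^{\rm e}>0$.
\item[(c)] There is $c<1/(1-\gamma)$ such that, from every $x\in\R^n$, some noise-free trajectory $\Phi(x)$ satisfies $H\bar x_t\ge0$ for $t\ge1$ and has discounted cost at most $c\,x^\top Qx$.
\end{itemize}
\end{assumption}

Gaussian noise with covariance $\Sigma\succ0$ satisfies (a) with $\alpha=2$ and $b_i=(2H_i\Sigma H_i^\top)^{1/2}$. Condition (c) is a cost-controllability condition of the kind used in the stability analysis of discounted control \cite{postoyan}. It is a real restriction, since it requires the input to act on the constraints in one step. It holds for all $\gamma$ close to one if some $K$ makes $A+BK$ Schur stable with $H(A+BK)=0$, and in particular if $B$ has full row rank.

The limit will be described by the deterministic constrained regulator
\begin{equation}\label{eq:limit}
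\bar V(x)=\min\Big\{\sum_{t\ge0}\gamma^t\ell(\bar x_t,\bar u_t):\ \bar x_0=x,\ \ \bar x_{t+1}=A\bar x_t+B\bar u_t,\ \ H\bar x_{t+1}\ge b\ \ \forall t\ge0\Big\}.
\end{equation}
For a possibly random state-input sequence $\zeta$, let $\|\zeta\|$ be the square root of its expected discounted cost. This is a Hilbert norm. Scale the equilibrium so that $Hx^{\rm e}\ge b$, and let $\Theta=(x^{\rm e},u^{\rm e})+\Phi(-x^{\rm e})$. This trajectory starts at zero and has $H\bar x_t\ge b$ for $t\ge1$. Hence $\Phi(x)+\Theta$ is feasible in \eqref{eq:limit}, and
\begin{equation}\label{eq:Vbound}
(x^\top Qx)^{1/2}\le\bar V(x)^{1/2}\le(c\,x^\top Qx)^{1/2}+\|\Theta\|.
\end{equation}

Problem \eqref{eq:limit} is a projection onto a nonempty closed convex set, so it has a unique solution. Let $\kappa(x)$ be its first input, and let $f(x)=Ax+B\kappa(x)$. The function $\bar V$ is convex and finite, hence continuous, and
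\begin{equation}\label{eq:bellman}
\bar V(x)=\ell(x,\kappa(x))+\gamma\bar V(f(x)).
\end{equation}
The map $\kappa$ is continuous as well. Indeed, if $x^k\to x$, then $\kappa(x^k)$ is bounded, and by \eqref{eq:bellman} each of its limit points is an optimal first input at $x$.

\subsection{Comparison policy}

\begin{lemma}\label{lem:comparison}
Let Assumption~\ref{ass:opt} hold. For $a>1$, $L\ge1$, and $x\in\Xcal$, there is a policy, measurable in $x$, with
\[
\text{cost}\le\Big(aL\,\bar V\big(x/(aL)\big)^{1/2}+C\Big)^2,\qquad\P(\Safe^c)\le C_a\,e^{-L^\alpha}.
\]
The constants do not depend on $x$ or $L$.
\end{lemma}
\begin{proof}
Write $d\in\R^n$ as a nonnegative combination of the signed coordinate vectors, using its positive and negative parts. Let $\Psi(d)$ be the same combination of their trajectories $\Phi$. It starts at $d$, has $H\bar x_t\ge0$ for $t\ge1$, and satisfies $\|\Psi(d)\|\le C|d|$.

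Let $\zeta$ be the sum over $s\ge0$ of $\Psi(d_s)$ delayed by $s+1$ steps and $\Theta$ delayed by $s$ steps. This is a causal trajectory of \eqref{eq:sys} from the origin, and $\|\zeta\|\le C\sum_s\gamma^{s/2}<\infty$. Add to it $aL$ times the solution of \eqref{eq:limit} from $x/(aL)$. The cost bound follows from the triangle inequality, and
\[
Hx_t\ge(aL+t)\,b+Hd_{t-1},\qquad t\ge1 .
\]
Let $\vartheta=a^{-\alpha/2}<1$. Assumption~\ref{ass:opt}(a) gives $\P(H_id_t<h_i-rb_i)\le C_ae^{-\vartheta r^\alpha}$ for all $r\ge0$. Moreover, $(aL+t)^\alpha\ge\vartheta(aL)^\alpha+(1-\vartheta)t^\alpha$. Constraint $i$ is thus violated at time $t$ with probability at most $C_a\exp(-L^\alpha-\vartheta(1-\vartheta)t^\alpha)$. Summing over $i$ and $t$ completes the proof.
\end{proof}

\subsection{Convergence analysis}

\begin{theorem}\label{thm:opt}
Let Assumptions~\ref{ass:main} and~\ref{ass:opt} hold, and let $\Ucal=\R^m$. For every $x_0\in\Xcal$ and $\veps\in(0,1)$, problem \eqref{eq:ocp} has a finite value and an optimal policy. Set $r_t=(t\log(1/\gamma))^{1/\alpha}$. Under every optimal policy, almost surely on $\Safe$, the sequence $x_t/r_t$ is bounded and
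\begin{equation}\label{eq:law}
\frac{u_t}{r_t}-\kappa\Big(\frac{x_t}{r_t}\Big)\to0,\qquad\qquad\liminf_{t\to\infty}\ \min_i\frac{H_ix_t-h_i}{b_i\,r_t}=1 .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: existence and duality.} By Lemma~\ref{lem:comparison}, some policy has finite cost and risk below $\veps$. Along a minimizing sequence, each $(x_t,u_t)$ has a bounded second moment, so the path laws are tight. In a weak limit, $x_{t+1}-Ax_t-Bu_t$ still has the noise distribution and is independent of $\Gcal_t$. The cost is lower semicontinuous and $\Safe$ is closed, so the limit is optimal. The achievable pairs of cost and risk form a convex set, because policies can be mixed. By Slater's condition, there is $\lambda\ge0$ such that every optimal policy minimizes the cost plus $\lambda\P(\Safe^c)$. We fix an optimal policy.

\emph{Step 2: a moment bound.} Let $\lambda_t=\lambda\gamma^{-t}$ and $L_t=(\log\max(\lambda_t,e))^{1/\alpha}$. Let $\Safe_t$ be the event that $x_0,\dots,x_t\in\Xcal$, and define
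\[
Z_t=\E\Big[\sum_{k\ge t}\gamma^{k-t}\ell(x_k,u_k)+\lambda_t\mathbf 1_{\Safe^c}\ \Big|\ \Gcal_t\Big].
\]
Almost surely on $\Safe_t$, for every rational $a>1$,
\begin{equation}\label{eq:Z}
Z_t\le\Big(aL_t\,\bar V\big(x_t/(aL_t)\big)^{1/2}+C\Big)^2+C_a .
\end{equation}
Otherwise, on the event where \eqref{eq:Z} fails, we could discard $u_t$ and switch to the policy of Lemma~\ref{lem:comparison}, which would lower the Lagrangian.

Fix $c'\in(c,1/(1-\gamma))$, and let $\theta=(1-1/c')/\gamma<1$. By \eqref{eq:Vbound} and \eqref{eq:Z} with $a=2$, we have $Z_t\le c'x_t^\top Qx_t+CL_t^2$ on $\Safe_t$. Since $Z_t=\ell(x_t,u_t)+\gamma\E[Z_{t+1}\mid\Gcal_t]$, the numbers $z_t=\E[Z_t\mathbf 1_{\Safe_t}]$ satisfy $z_{t+1}\le\theta z_t+CL_t^2$. As $L_t$ is nondecreasing,
\begin{equation}\label{eq:moment}
\E\big[|x_t|^2\mathbf 1_{\Safe}\big]\le Cz_t\le CL_t^2 .
\end{equation}
If $\lambda=0$, then $L_t=1$, and \eqref{eq:moment} contradicts Lemma~\ref{lem:regular} by Fatou's lemma. Hence $\lambda>0$ and $L_t/r_t\to1$. We write $\xi_t=x_t/L_t$.

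\emph{Step 3: the limit of the inputs.} Fix a safe path outside a null set, and a subsequence along which $\xi_t\to\xi$. We show that $u_t/L_t\to\kappa(\xi)$ along it. Letting $a\downarrow1$ in \eqref{eq:Z} gives $\limsup Z_t/L_t^2\le\bar V(\xi)$. In particular, $\P(\Safe^c\mid\Gcal_t)=O(L_t^2e^{-L_t^\alpha})$.

For each $k\ge0$, the vector $(x_{t+k},u_{t+k})/L_t$ has a bounded conditional second moment given $\Gcal_t$. Pass to a further subsequence along which all the conditional means converge. Their limits form a noise-free trajectory $(\bar x_k,\bar u_k)$ from $\xi$. By Jensen's inequality and Fatou's lemma, its cost is at most $\bar V(\xi)$.

To see that it is feasible in \eqref{eq:limit}, fix $i$, $k$, and $\eta\in(0,1)$, and let $m=H_i(Ax_{t+k}+Bu_{t+k})$. Since $d_{t+k}$ is independent of the past,
\[
\P\big(m\le(1-\eta)b_iL_t\mid\Gcal_t\big)\ \P\big(H_id_0<h_i-(1-\eta)b_iL_t\big)\le\P(\Safe^c\mid\Gcal_t).
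\]
The second factor is $\exp(-(1-\eta)^\alpha L_t^\alpha(1+o(1)))$, so the first tends to zero. Together with the second-moment bound, this gives $H_i\bar x_{k+1}\ge(1-\eta)b_i$ for every $\eta$. The limit is therefore the unique solution of \eqref{eq:limit}. Since $u_t$ is $\Gcal_t$-measurable, we conclude that $u_t/L_t\to\kappa(\xi)$.

\emph{Step 4: boundedness.} Almost surely, $d_t/L_t\to0$. By Step 3 and the continuity of $\kappa$,
\begin{equation}\label{eq:pseudo}
u_t/L_t-\kappa(\xi_t)\to0,\qquad\xi_{t+1}-f(\xi_t)\to0
\end{equation}
along every subsequence on which $\xi_t$ is bounded. By \eqref{eq:Vbound} and \eqref{eq:bellman}, $\bar V(f(\xi))\le\theta\bar V(\xi)+C$. For every large $M$, the map $f$ thus sends the compact set $\{\bar V\le M\}$ into $\{\bar V\le M-1\}$. By \eqref{eq:moment} and Fatou's lemma, almost every safe path visits one of these sets infinitely often. By \eqref{eq:pseudo}, it eventually remains there. Hence $\xi_t$ is bounded, \eqref{eq:pseudo} holds along the whole sequence, and the first limit in \eqref{eq:law} follows.

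\emph{Step 5: the distance to the boundary.} Since $Hf(\xi)\ge b$, the lower limit in \eqref{eq:law} is at least one. Suppose that it exceeds $1+\eta$. By \eqref{eq:pseudo}, the set $\Omega$ of limit points of $\xi_t$ is nonempty and satisfies $f(\Omega)\subseteq\Omega$ and $H\xi\ge(1+\eta)b$ on $\Omega$. For $\xi\in\Omega$, a convex combination of the solution of \eqref{eq:limit} with $\Phi(\xi)$ is then feasible if the weight $s>0$ of $\Phi(\xi)$ is small. Hence $\bar V(\xi)\le(1-s)\bar V(\xi)+sc\,\xi^\top Q\xi$, that is, $\bar V(\xi)\le c\,\xi^\top Q\xi$. By \eqref{eq:bellman}, $\bar V(f(\xi))\le\theta\bar V(\xi)$ on $\Omega$. Every orbit in $\Omega$ thus tends to zero, which contradicts $H\xi\ge b>0$.
\end{proof}

For Gaussian noise with covariance $\Sigma\succ0$, the second limit in \eqref{eq:law} reads
\begin{equation}\label{eq:gauss}
\liminf_{t\to\infty}\frac{\operatorname{dist}_\Sigma(x_t,\partial\Xcal)}{\sqrt{2t\log(1/\gamma)}}=1\qquad\text{almost surely on }\Safe,
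\end{equation}
where $\operatorname{dist}_\Sigma$ is the Mahalanobis distance. Within Assumption~\ref{ass:opt}, this law does not depend on $\veps$, the plant, or the cost matrices.

Note that safety alone requires much less. Stable linear tracking of $(M+M'\sqrt{\log(t+2)})\,x^{\rm e}$, started on this reference, has a Gaussian error with bounded mean and covariance. By a union bound, it meets the chance constraint when $M'$ and then $M$ are large. The faster rate in \eqref{eq:gauss} is caused by discounting the cost and not the risk.

\section{Examples}\label{sec:examples}

\subsection{A two-state plant}
Let $a>0$, let $d_t$ be standard Gaussian, and consider
\[
x^{(1)}_{t+1}=ax^{(1)}_t+x^{(2)}_t+d^{(1)}_t,\qquad x^{(2)}_{t+1}=u_t+d^{(2)}_t,
\]
first with $\Ucal=\R$. For every $\rho$, the sequence $\bar x_t=\rho^t(1,\rho-a)$ is the state of a mode.

For $\Xcal=\{x^{(1)}\ge0,\ x^{(2)}\le0\}$, this mode is an escape trajectory when $1<\rho<a$. If $a\le1$, then $\bar x^{(2)}_t\to-\infty$ is incompatible with $\bar x^{(1)}_t\to+\infty$. The problem is thus feasible if and only if $a>1$.

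For $\Xcal=\{x^{(1)}\ge0,\ x^{(2)}\ge0\}$, the mode is an escape trajectory when $\rho>\max(a,1)$. Every escape trajectory eventually has $\bar x^{(1)}_{t+1}\ge a\bar x^{(1)}_t>0$, so $\rho^\star=\max(a,1)$. The problem is always feasible, but its value is infinite at every initial state when $\gamma a^2\ge1$.

With $\Ucal=[-1,1]$, both problems are infeasible, since condition (C) fails for the second row. With this input set and the single constraint $x^{(1)}\ge0$, Theorem~\ref{thm:bounded} gives feasibility if and only if $a\ge1$.

\subsection{Several bases and polynomial factors}
Take the state $(\xi_t,\dots,\xi_{t+3})$, the input $\xi_{t+4}$, and the four slacks
\[
\xi,\qquad(\sigma-2)\xi,\qquad(\sigma-2)^2\xi,\qquad-(\sigma-2)^3\xi .
\]
Then $\xi_t=t2^t+(3/2)^t$ defines an escape trajectory. No sum of pure exponentials does, because the dominant terms of the second and fourth slacks would have opposite signs. The same argument excludes a single mode with $\rho\ne2$. For a single mode with $\rho=2$, the fourth slack either vanishes or eventually has the opposite sign to the first.

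\subsection{A point mass near a wall}
Let $x_{t+1}=x_t+u_t+d_t$ in the plane, with a half-plane as the safe set. We borrow the numerical values $Q=I$, $R=0.1I$, $\gamma=0.95$, and $\Sigma=0.2^2I$ from the experiment in \cite{cordiano}, without truncating the noise. Assumption~\ref{ass:opt} holds with $c=1.1$. By \eqref{eq:gauss}, for every risk level and on almost every safe optimal path, the distance to the wall divided by $\sqrt t$ has lower limit $0.2\sqrt{2\log(1/0.95)}\approx0.064$.

\section{Conclusions}\label{sec:conclusions}
We have characterized when an infinite-horizon joint chance constraint admits a feasible initial state, for stabilizable linear systems with convex polyhedral safe sets and persistent unbounded noise. Under the stated noise assumptions, and for unconstrained inputs or compact input sets around the origin, the answer is a decidable property of $(A,B,H)$. Feasibility always comes with unbounded safe paths. For unconstrained inputs, we have found the smallest exponential growth rate of these paths and the exact range of discount factors with a finite quadratic cost. Under Assumption~\ref{ass:opt}, we have also found the rate at which optimal policies move away from the boundary.

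Several questions remain. Our conditions do not describe the set $\Xcal_{\rm feas}(\veps)$ itself, which in general depends on the noise distribution. They do not cover nonconvex safe sets, other input sets, or constraints that the noise does not reach in one step. Finally, we have not determined the analogue of \eqref{eq:gauss} for plants in which the input acts on the constraints with a delay, or for noise with polynomial tails.

\end{document}
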